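\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\tr{\mathop{\rm Tr}\nolimits}

\title{\LARGE \bf Robust Stability of Uncertain Quantum Systems:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two theorems of Petersen, Ugrinovskii and James on the robust mean square stability of a linear quantum system with an uncertain Hamiltonian. As in their work, the existence of the Heisenberg evolution is taken as part of the model. One application of Plancherel's theorem replaces the Lyapunov operator, its commutator identities and the bounded real lemma. The theorem on quadratic perturbations is proved as stated. The theorem on sector bounded non-quadratic perturbations is shown to be true as stated for one mode, but false for two or more modes. A corrected version is proved for any number of modes. Its constant is optimal, and its hypothesis follows from the matrix inequality on which the original proof relies.
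\end{abstract}

\section{Introduction}\label{sec:intro}
The absolute stability of a classical Lur'e system can be established in two ways. One can turn a frequency domain condition into a Lyapunov function, or one can estimate the signals in the feedback loop directly. The second method is the small gain argument of Sandberg and Zames, and an exponential weight makes it yield bounds at each instant of time; e.g., see \cite{ZAM66,DV75,JLR11}.

Petersen, Ugrinovskii and James \cite{PUJ12} carried the first method over to open quantum systems with Hamiltonian $H_1+H_2$, where the nominal system is linear and $H_2$ is uncertain. Their final results are frequency domain conditions for robust mean square stability. Theorem~3 of \cite{PUJ12} concerns quadratic $H_2$, and Theorem~4 concerns a sector bounded power series $H_2=f(\zeta,\zeta^*)$. The proofs obtain a quadratic operator $V$ from the strict bounded real lemma and compute the nominal generator on $V$. They then decompose $[V,H_2]$, which for a power series takes a second order commutator expansion, complete squares, and apply a Lyapunov lemma from \cite{JG10}. The later papers \cite{PET13a,PET13b,PET14} follow the same route. The paper \cite{SVP15} writes the perturbation as a gradient term in the equation of motion, as we do, and then also passes to a Lyapunov inequality.

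Here we use the second method. The closest earlier work is that of D'Helon and James \cite{DJ06}, who bound time integrals of mean square signals in quantum networks whose components have known gains. For linear uncertain quantum systems, the classical small gain theorem is applied to the drift matrix in \cite{JNP08}. Our argument evaluates the generator only on the annihilation and creation operators, and treats both classes of perturbations with one estimate. That estimate is the classical one. The additional step needed in the quantum case is Lemma~\ref{L:adj}, which transfers the sector bound from an operator to its adjoint.

The direct approach also reveals an error. In the non-quadratic case, the feedback loop contains a $2\times2$ transfer function matrix $G$, and \cite[Theorem~4]{PUJ12} bounds only one of its diagonal entries. That theorem is false as stated, so we prove it with the condition $\|G_{22}\|_\infty<\gamma/2$ replaced by $\|G\|_\infty<\gamma$. This covers every case in which the argument of \cite{PUJ12} is valid.

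Section~\ref{sec:systems} describes the model and proves the small gain estimate. Sections~\ref{sec:quad} and \ref{sec:nonquad} apply it to quadratic and non-quadratic perturbations, which completes the stability proofs. Section~\ref{sec:scalar} compares the corrected condition with the original one, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:concl} concludes.

\section{Quantum Systems}\label{sec:systems}
Let $a$ be the vector of annihilation operators on the Fock space of $n$ modes. We write $^*$ for the adjoint of an operator, $^\#$ for the entrywise adjoint or complex conjugate, and $^\dagger$ for the transpose of $^\#$. Put
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\]
with block sizes determined by the context. The commutation relations are $[x_j,x_k^*]=J_{jk}$. A matrix $X$ is called {\em doubled-up} if $\Sigma X^\#\Sigma=X$, and its top two blocks are then denoted $X_1$, $X_2$. Operator identities and inequalities are read in terms of matrix elements on the span $\mathcal D$ of the number states.

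We study an open system $(S,L,H)$ with $H=H_1+H_2$ and
\begin{equation}\label{model}
H_1=\frac12x^\dagger Mx,\quad
\begin{bmatrix}L\\L^\#\end{bmatrix}=Nx,\quad
z=\begin{bmatrix}\zeta\\\zeta^\#\end{bmatrix}=Ex.
\end{equation}
Here $M$, $N$, $E$ are doubled-up, $M$ is Hermitian, and the self-adjoint perturbation $H_2$ will be a function of $z$. Define
\begin{gather*}
F=-iJM-\frac12JN^\dagger JN,\qquad D=iJE^\dagger,\\
G(s)=E(sI-F)^{-1}D.
\end{gather*}

The input fields $A$ are in the vacuum state, and the generator is
\[
\mathcal G(X)=-i[X,H]+\frac12L^\dagger[X,L]+\frac12[L^\dagger,X]L.
\]
It does not involve $S$, so we may take $S=I$. The Heisenberg evolution $X(t)=U(t)^*XU(t)$ is then governed by the quantum stochastic differential equation $dX=\mathcal G(X)dt+dA^\dagger[X,L]+[L^\dagger,X]dA$; see \cite{HP84,JG10}. For $X=x$, the noise coefficients are constant:
\begin{equation}\label{qsde}
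dx=\mathcal G(x)\,dt+B\,dW,
\end{equation}
where $B=-JN^\dagger J$ and $W=[A^T\ A^\dagger]^T$.

Let $\rho$ be the product of the initial plant state and the vacuum, and let $\langle\cdot\rangle$ denote expectation in $\rho$. For a vector of operators $v$, put
\[
\|v\|_\rho=\langle v^\dagger v\rangle^{1/2}.
\]
This is the Hilbert--Schmidt norm of $v\rho^{1/2}$. Thus our signals take values in a Hilbert space, on which complex matrices act with their usual induced norms. For a deterministic matrix function $K$, the vacuum It\^o isometry \cite{HP84} gives
\begin{equation}\label{ito}
\Big\|\int_0^tK\,dW\Big\|_\rho^2\le\int_0^t\tr(K^\dagger K)\,ds.
\end{equation}

Like \cite{PUJ12}, we regard the existence of the evolution as part of the model. The following standing assumption makes this convention explicit. It is automatic when $H_2$ is quadratic, since (\ref{qsde}) is then linear.
\begin{assumption}\label{A1}
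Whenever $\|x\|_\rho<\infty$, the evolution exists and the integrated form of (\ref{qsde}) holds in the norm $\|\cdot\|_\rho$. In particular, $x(t)$ is continuous in this norm.
\end{assumption}

\begin{definition}[See \cite{PUJ12}]
The system is {\em robustly mean square stable} over a set $\mathcal W$ if each $H_2\in\mathcal W$ admits constants $c_1,c_2>0$ and $c_3\ge0$ such that
\begin{equation}\label{ms}
\|x(t)\|_\rho^2\le c_1e^{-c_2t}\|x\|_\rho^2+c_3
\end{equation}
for all $t\ge0$ and all initial plant states.
\end{definition}

\subsection{The Feedback Loop}
We first put (\ref{qsde}) into Lur'e form.
\begin{lemma}\label{L:drift}
If $u$ is a vector of operators such that
\begin{equation}\label{grad}
[x,H_2]=JE^\dagger u,
\end{equation}
then $\mathcal G(x)=Fx-Du$.
\end{lemma}

\noindent{\em Proof:}
We have $x^\dagger Mx=x^T\Sigma Mx$, where $\Sigma M$ is symmetric, and $[x_j,x_k]=(J\Sigma)_{jk}$. The product rule for commutators therefore gives
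\begin{equation}\label{quadcomm}
\big[x,\tfrac12x^\dagger Mx\big]=JMx.
\end{equation}
The constant vectors $[x,L_j^*]$, followed by the vectors $[x,L_j]$, are the columns of $JN^\dagger$. Hence the coupling terms of $\mathcal G(x)$ equal
\[
\frac12\sum_j\big([x,L_j]L_j^*-[x,L_j^*]L_j\big)=-\frac12JN^\dagger JNx.
\]
Finally, $-i[x,H_2]=-Du$. \hfill$\Box$

\subsection{The Small Gain Estimate}
\begin{theorem}\label{T:gain}
Consider the system (\ref{model}) under Assumption~\ref{A1}. Suppose that (\ref{grad}) holds with
\begin{equation}\label{sector}
u^\dagger u\le\beta^2z^\dagger z+\delta
\end{equation}
for some $\beta,\delta\ge0$. If $F$ is Hurwitz and $\beta\|G\|_\infty<1$, then (\ref{ms}) holds with constants depending only on $M,N,E,\beta,\delta$.
\end{theorem}

\noindent{\em Proof:}
We may assume $\|x\|_\rho<\infty$. The letter $C$ denotes constants depending only on the listed data. Choose $\epsilon>0$ so small that $\|e^{Ft}\|\le Ce^{-2\epsilon t}$ and
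\[
\beta g<1,\quad\mbox{where } g=\sup_{\omega\in\mathbb R}\|G(i\omega-\epsilon)\|.
\]
This is possible because
\[
\|G(i\omega-\epsilon)-G(i\omega)\|\le\int_0^\infty(e^{\epsilon t}-1)\|Ee^{Ft}D\|\,dt,
\]
and the right side tends to zero with $\epsilon$.

By Lemma~\ref{L:drift} and variation of constants,
\begin{equation}\label{voc}
x(t)=x_0(t)-\int_0^te^{F(t-s)}Du(s)\,ds,
\end{equation}
where $x_0(t)=e^{Ft}x+\int_0^te^{F(t-s)}B\,dW(s)$ is the nominal solution. By (\ref{ito}),
\begin{equation}\label{nominal}
\|x_0(t)\|_\rho\le C\big(e^{-2\epsilon t}\|x\|_\rho+1\big).
\end{equation}

Fix $T\ge0$ and put
\[
|v|_T^2=\int_0^Te^{2\epsilon t}\|v(t)\|_\rho^2\,dt,\qquad R=\|x\|_\rho+e^{\epsilon T}.
\]
Multiply (\ref{voc}) by $e^{\epsilon t}E$. For $t\le T$, the integral becomes the convolution of $e^{\epsilon t}u(t)1_{[0,T]}(t)$ with the causal kernel $e^{\epsilon t}Ee^{Ft}D$, whose Fourier transform is $G(i\omega-\epsilon)$. Plancherel's theorem for Hilbert space valued functions and (\ref{nominal}) give
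\[
|z|_T\le g|u|_T+CR.
\]
The inequality (\ref{sector}) extends by closure to all states with finite second moments. Applying it in the state at each time $t$ gives
\[
|u|_T\le\beta|z|_T+CR.
\]
These quantities are finite since $x(t)$ is continuous. As $\beta g<1$, it follows that $|u|_T\le CR$.

Now take $t=T$ in (\ref{voc}) and use the Cauchy--Schwarz inequality:
\begin{align*}
e^{\epsilon T}\|x(T)\|_\rho
&\le CR+C\int_0^Te^{-\epsilon(T-s)}e^{\epsilon s}\|u(s)\|_\rho\,ds\\
&\le CR+C|u|_T\le CR.
\end{align*}
Thus $\|x(T)\|_\rho\le C(e^{-\epsilon T}\|x\|_\rho+1)$, and squaring gives (\ref{ms}). \hfill$\Box$

\section{Quadratic Perturbations}\label{sec:quad}
We keep the names of the uncertainty sets used in \cite{PUJ12}. For $\gamma>0$, the set $\mathcal W_3$ consists of the operators $H_2=\frac12z^\dagger\Delta z$, where $\Delta$ is Hermitian and doubled-up and $\|\Delta\|\le2/\gamma$. The following is \cite[Theorem~3]{PUJ12}.

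\begin{theorem}\label{T:quad}
If $F$ is Hurwitz and $\|G\|_\infty<\gamma/2$, then the system (\ref{model}) is robustly mean square stable over $\mathcal W_3$.
\end{theorem}

\noindent{\em Proof:}
Formula (\ref{quadcomm}), with $E^\dagger\Delta E$ in place of $M$, gives (\ref{grad}) with $u=\Delta z$. Apply Theorem~\ref{T:gain} with $\beta=2/\gamma$ and $\delta=0$. \hfill$\Box$

For this class alone, the standard eigenvalue form of the small gain argument (cf.\ \cite{JNP08}) is also enough. If $(F-D\Delta E)v=sv$ and ${\rm Re}\,s\ge0$, then $Ev=-G(s)\Delta Ev$. This forces $Ev=0$, and then $v=0$ because $F$ is Hurwitz. So the perturbed drift matrix $F-D\Delta E$ is Hurwitz, and a bound of the form (\ref{nominal}) holds for $x(t)$ itself.

\section{Non-quadratic Perturbations}\label{sec:nonquad}
From now on $\zeta$ is a scalar operator. Then $G$ is a $2\times2$ matrix and $\theta=[\zeta,\zeta^*]$ is a real number. Let
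\[
H_2=f=\sum_{k,\ell\ge0}S_{k\ell}\zeta^k(\zeta^*)^\ell,\qquad S_{k\ell}=S_{\ell k}^*,
\]
and let $f'$, $f''$ be the series obtained by differentiating each factor $\zeta^k$ once and twice. For $\gamma>0$ and $\delta_1,\delta_2\ge0$, the set $\mathcal W_4$ consists of those $H_2$ for which
\begin{align}
(f')^*f'&\le\gamma^{-2}\zeta\zeta^*+\delta_1,\label{f1}\\
(f'')^*f''&\le\delta_2.\label{f2}
\end{align}

The paper \cite{PUJ12} asks for convergence in operator norm. We need only that the partial sums over $k,\ell\le K$ of the three series converge in matrix elements on $\mathcal D$, to operators which are defined on $\mathcal D$ together with their adjoints. Since $\mathcal D$ is invariant under the entries of $x$, commutators with these entries can be taken term by term.

\begin{theorem}\label{T:nonquad}
Consider the system (\ref{model}) with scalar $\zeta$, under Assumption~\ref{A1}. If $F$ is Hurwitz and
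\begin{equation}\label{full}
\|G\|_\infty<\gamma,
\end{equation}
then the system is robustly mean square stable over $\mathcal W_4$, with constants independent of $H_2$.
\end{theorem}

The equation of motion contains both $f'$ and $(f')^*$, while (\ref{f1}) bounds only the former. The next lemma supplies the other bound.

\begin{lemma}\label{L:adj}
There is a constant $C$, depending only on $\gamma,\delta_1,\delta_2,\theta$, such that for all $f\in\mathcal W_4$ and $\phi\in\mathcal D$,
\[
\|(f')^*\phi\|\le\gamma^{-1}\|\zeta\phi\|+C\|\phi\|.
\]
\end{lemma}

\noindent{\em Proof:}
Let $r=1+\gamma^2\delta_1$, and consider a unit vector $\psi=(r+\zeta^*\zeta)\xi$ with $\xi\in\mathcal D$. Then
\begin{equation}\label{unit}
1=r^2\|\xi\|^2+2r\|\zeta\xi\|^2+\|\zeta^*\zeta\xi\|^2.
\end{equation}
Since $[f',\zeta^*]=\theta f''$, we have the identity of inner products
\[
((f')^*\phi,\psi)=(\zeta\phi,f'\zeta\xi)+(\phi,\,rf'\xi+\theta f''\zeta\xi).
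\]
By (\ref{f1}) and (\ref{unit}),
\[
\|f'\zeta\xi\|^2\le\gamma^{-2}\|\zeta^*\zeta\xi\|^2+\delta_1\|\zeta\xi\|^2\le\gamma^{-2}.
\]
Also $\|\xi\|\le1$, $\|\zeta\xi\|\le1$ and $\|\zeta^*\xi\|^2=\|\zeta\xi\|^2+\theta\|\xi\|^2\le1+|\theta|$. So (\ref{f1}) and (\ref{f2}) give $\|rf'\xi+\theta f''\zeta\xi\|\le C$. Therefore
\[
|((f')^*\phi,\psi)|\le\gamma^{-1}\|\zeta\phi\|+C\|\phi\|.
\]
Such vectors $\psi$ are dense in the unit sphere, because the non-negative quadratic operator $\zeta^*\zeta$ is essentially self-adjoint on $\mathcal D$.\footnote{This standard fact follows from Nelson's theorem \cite[Theorem~X.39]{RS75}: a symmetric operator $Y$ on a dense invariant domain is essentially self-adjoint if each $\xi$ in the domain has $\sum_j\|Y^j\xi\|t^j/j!<\infty$ for some $t>0$. The operator $Y=\zeta^*\zeta$ adds at most two photons and has norm $O(p+1)$ on vectors with at most $p$ photons. Hence $\|Y^j\xi\|\le c_\xi^j\,j!\,\|\xi\|$ for $\xi\in\mathcal D$.} The lemma follows. \hfill$\Box$

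\noindent{\em Proof of Theorem~\ref{T:nonquad}.}
The constant vectors $[x,\zeta^*]$ and $[x,\zeta]$ are the two columns of $JE^\dagger$. Since $S_{k\ell}=S_{\ell k}^*$, the termwise derivative of $f$ with respect to $\zeta^*$ is $(f')^*$. The product rule now gives
\[
[x,f]=[x,\zeta^*](f')^*+[x,\zeta]f'=JE^\dagger u,\quad u=\begin{bmatrix}(f')^*\\f'\end{bmatrix}.
\]
Choose $\beta>1/\gamma$ with $\beta\|G\|_\infty<1$. Squaring the bound in Lemma~\ref{L:adj} gives $f'(f')^*\le\beta^2\zeta^*\zeta+C'$, with $C'$ independent of $f$. Adding (\ref{f1}), we obtain
\[
u^\dagger u\le\beta^2(\zeta^*\zeta+\zeta\zeta^*)+C'+\delta_1=\beta^2z^\dagger z+C'+\delta_1.
\]
Hence Theorem~\ref{T:gain} applies. \hfill$\Box$

\section{The Scalar Bounded Real Condition}\label{sec:scalar}
This section relates Theorem~\ref{T:nonquad} to the statement in \cite{PUJ12}. It is not needed for the proofs above.

Let $e_1$ and $e_2$ be the rows of $E$. In the notation of \cite{PUJ12}, these are $\tilde E$ and $\tilde E^\#\Sigma$. Theorem~4 of \cite{PUJ12} asserts robust mean square stability over $\mathcal W_4$ when $F$ is Hurwitz and
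\begin{equation}\label{printed}
\|e_2(sI-F)^{-1}Je_2^\dagger\|_\infty=\|G_{22}\|_\infty<\frac\gamma2.
\end{equation}
Its proof uses (\ref{printed}) only to claim that
\begin{equation}\label{qmi}
F^\dagger P+PF+4PJe_2^\dagger e_2JP+\gamma^{-2}e_2^\dagger e_2<0
\end{equation}
has a doubled-up solution $P>0$. The bounded real lemma does provide a Hermitian solution. However, $e_2^\dagger e_2$ need not be doubled-up, and a doubled-up solution need not exist.

Part (a) below shows that Theorem~\ref{T:nonquad} applies whenever such a solution does exist. Part (b) recovers the original statement for several classes of systems.

\begin{proposition}\label{P:compare}
Let $F$ be Hurwitz. Then (\ref{full}) holds in each of the following cases.
\begin{itemize}
\item[(a)] The inequality (\ref{qmi}) has a doubled-up solution $P>0$.
\item[(b)] Condition (\ref{printed}) holds and $\|G_{21}\|_\infty\le\gamma/2$. The second requirement follows from the first if $n=1$, or if $\zeta=\zeta^*$, or if $M_2$, $N_2$ and $E_2$ all vanish.
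\end{itemize}
\end{proposition}

\noindent{\em Proof:}
The map $X\mapsto\Sigma X^\#\Sigma$ preserves products and matrix inequalities. It fixes $F$, $E$ and $D$, changes the sign of $J$, and exchanges $e_1^\dagger e_1$ with $e_2^\dagger e_2$.

(a) Adding (\ref{qmi}) to its image under this map gives
\[
2(F^\dagger P+PF)+4PDD^\dagger P+\gamma^{-2}E^\dagger E<0.
\]
Evaluate this form at $v=(i\omega I-F)^{-1}Dw$, where $w$ is a unit vector, and use $Fv=i\omega v-Dw$. Either $v=0$, so that $G(i\omega)w=0$, or
\[
\gamma^{-2}\|G(i\omega)w\|^2<1-\|w-2D^\dagger Pv\|^2\le1.
\]
Since $G(i\omega)$ is continuous and vanishes at infinity, (\ref{full}) follows.

(b) The same map shows that $\Sigma G(\bar s)^\#\Sigma=G(s)$; cf.\ \cite[Lemma~5]{PET13a}. So the two diagonal entries of $G$ have equal $H^\infty$ norms, as do the two off-diagonal entries. Hence
\[
\|G\|_\infty\le\|G_{22}\|_\infty+\|G_{21}\|_\infty<\gamma.
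\]
If $\zeta=\zeta^*$, then $e_1=e_2$ and $G_{21}=G_{22}$. If $M_2$, $N_2$, $E_2$ vanish, then $G_{21}=0$.

Now let $n=1$. Then $JN^\dagger JN=2\kappa I$ for a real $\kappa$, and $(JM)^2=(\det M)I$. Also $EJE^\dagger=\theta J$ and $\det E=\theta$. Therefore
\[
G(s)=\frac{i\theta(s+\kappa)J+Q}{p(s)},\qquad p(s)=(s+\kappa)^2+\det M,
\]
where $Q=EJMJE^\dagger$ is Hermitian with equal diagonal entries $q$, and $\det Q=\theta^2\det M$. The real polynomial $p$ is the characteristic polynomial of the Hurwitz matrix $F$, so $p(0)>0$. Thus
\[
|Q_{21}|^2=q^2-\theta^2\det M\le q^2+\theta^2\kappa^2.
\]
On the other hand,
\[
|p(i\omega)G_{22}(i\omega)|^2=(q+\theta\omega)^2+\theta^2\kappa^2,
\]
which is at least $q^2+\theta^2\kappa^2$ at one of the frequencies $\pm\omega$. As $|p(i\omega)|$ is even in $\omega$, we obtain $\|G_{21}\|_\infty\le\|G_{22}\|_\infty$. \hfill$\Box$

\section{Illustrative Example}\label{sec:example}
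We now show that (\ref{printed}) is insufficient for two modes. Take two coupled cavities with $S=I$ and
\[
H_1=a_1^*a_2+a_2^*a_1,\quad L=\sqrt2\,a,\quad\zeta=a_1+a_2^*.
\]
Then $M_2=0$, $N=\sqrt2I$ and
\[
M_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
E=\begin{bmatrix}1&0&0&1\\0&1&1&0\end{bmatrix}.
\]
Since $(JM)^2=I$, the matrix $F=-I-iJM$ has eigenvalues $-1\pm i$ and is Hurwitz, and
\[
(sI-F)^{-1}=\frac{(s+1)I-iJM}{(s+1)^2+1}.
\]
Moreover $EJE^\dagger=0$ and $EJMJE^\dagger=2\Sigma$, so
\[
G(s)=\frac{2}{(s+1)^2+1}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Thus $G_{22}=0$, and (\ref{printed}) holds for every $\gamma>0$.

Let $0<\gamma<1$ and
\[
H_2=-\frac1{2\gamma}\big(\zeta^2+(\zeta^*)^2\big).
\]
Here $f'=-\zeta/\gamma$, $f''=-1/\gamma$ and $\zeta^*\zeta=\zeta\zeta^*$. So $H_2\in\mathcal W_4$ with $\delta_1=0$ and $\delta_2=\gamma^{-2}$.\footnote{The series is finite, so its remainders are eventually zero. If norm convergence in \cite{PUJ12} were instead read as requiring bounded partial sums, then $\mathcal W_4$ would contain only constants, since a bounded polynomial in $x$ is constant. The assertion would then be the case $u=0$ of Theorem~\ref{T:gain}.} The operator $\eta=a_1^*-a_2$ satisfies $[\eta,\zeta]=-2$ and $[\eta,\zeta^*]=0$. Taking expectations in the linear equation (\ref{qsde}) gives
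\[
\frac d{dt}\begin{bmatrix}\langle\zeta\rangle\\\langle\eta\rangle\end{bmatrix}
=\begin{bmatrix}-1&i\\i(1-2/\gamma)&-1\end{bmatrix}
\begin{bmatrix}\langle\zeta\rangle\\\langle\eta\rangle\end{bmatrix}.
\]
This matrix has the eigenvalue $-1+\sqrt{2/\gamma-1}>0$. Coherent states realize every initial value of $(\langle\zeta\rangle,\langle\eta\rangle)$, including a corresponding eigenvector. For such a state, $\|x(t)\|_\rho\ge\|\langle x(t)\rangle\|$ grows exponentially and (\ref{ms}) fails.

Hence \cite[Theorem~4]{PUJ12} is false for $n=2$. Adding uncoupled damped modes shows that it is false for every $n\ge2$.

Finally, $|(i\omega+1)^2+1|^2=4+\omega^4$, so $\|G\|_\infty=1$. Theorem~\ref{T:nonquad} gives robust stability for every $\gamma>1$, and we have found instability for every $\gamma<1$. The right side of (\ref{full}) therefore cannot be replaced by $c\gamma$ for any $c>1$.

\section{Conclusions}\label{sec:concl}
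For both uncertainty classes of \cite{PUJ12}, robust mean square stability follows from one weighted small gain estimate on the Heisenberg equation. The quadratic result is recovered unchanged. In the non-quadratic case, the original scalar condition is sufficient for one mode but not in general. A bound on the full $2\times2$ transfer function matrix is sufficient for any number of modes, and its constant cannot be improved. The scalar condition and its multivariable analogue also appear in \cite{PET13a,PET13b}, and it would be useful to re-examine those results in the same way.

\end{document}
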